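# Principal Component Analysis with Minimax Error and Bounded Influence at Contaminated Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal components are usually computed from a robust scatter matrix. Ideally, its error under contamination should be as small as possible, and no observation should be very influential, even in a sample that already contains outliers. We construct an affine equivariant estimator with both properties. Consider an elliptical model with continuous marginals, a contamination fraction $\varepsilon$ bounded away from $1/2$, and a sample size $n$ of at least a constant times the dimension $p$. With high probability, the relative spectral error is $O(\sqrt{p/n}+\varepsilon)$, and replacing one observation of any such contaminated sample changes the estimate by $O(p/n)$ in relative Frobenius norm. Both orders are optimal at the normal model. A variant, for which $p$ is replaced by $\max(p,3\log n)$ in these bounds, equals the sample covariance matrix with high probability at clean normal samples. The main tool is a near-best approximation of functions by quadratic forms whose Lipschitz constant is of order $p$. No polynomial-time algorithm is claimed.

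*Key words:* Correlation matrix; Efficiency; Influence function; Maximum bias; Projection estimator; Scatter matrix.

## 1 Introduction

Principal component analysis (PCA) describes multivariate data through the eigenvalues and eigenvectors of a covariance or correlation matrix. A common protection against outliers is to compute them from a robust scatter estimator. Croux and Haesbroeck (2000) derived the influence functions and efficiencies of this method at the normal model. They recommended S-estimators for their efficiency and their smooth influence function. In their simulations, however, the S-estimator of the smallest eigenvalue failed under a contamination that the reweighted minimum covariance determinant (MCD) estimator withstood. They suggested that the discontinuity of the latter may buy robustness at the expense of efficiency. This raises the question whether stability, resistance to contamination and efficiency are really in conflict.

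Influence functions at the model cannot answer it. Even the empirical influence function of Croux and Haesbroeck is evaluated at a fitted normal distribution. The actual effect of an observation on a contaminated sample can be quite different, since an estimator defined by a nonconvex minimization may jump from one local minimum to another.

The conflict looks most serious when the dimension $p$ is large. Monotone M-estimators are uniquely defined and smooth, but their breakdown point is at most of order $1/p$ (Maronna 1976). More generally, a regular affine equivariant scatter estimator has a gross-error sensitivity of order at least $p$ (Hampel et al. 1986, Chapter 5), so a very small fraction $\varepsilon$ of outliers can cause a bias of order $p\varepsilon$. He and Simpson (1993) showed that such a dependence on the dimension is a price of local linearity. The projection estimators of Maronna, Stahel and Yohai (1992) avoid it. So does the matrix depth estimator of Chen, Gao and Ren (2018), who established the minimax rate $\sqrt{p/n}+\varepsilon$ in spectral norm. These estimators solve nonsmooth minimax problems, and their accuracy guarantees do not prevent one observation from moving the estimate by as much as its whole error.

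In this paper we show that the three requirements are compatible. For $A,B$ in the set $\mathrm{SPD}(p)$ of symmetric positive definite matrices, let
$$d(A,B)=\max_j|\log\lambda_j(A^{-1}B)|,\qquad D(A,B)=\Big\{\sum_j\log^2\lambda_j(A^{-1}B)\Big\}^{1/2}.$$
These are affine invariant metrics, with $d\le D\le\sqrt p\,d$. Take a sample of size $n\ge Kp$ from an elliptical distribution with continuous marginals and scatter matrix $\Sigma$, and fix $\varepsilon_0<1/2$. We construct an affine equivariant estimator $C_n$ such that, with probability at least $1-e^{-p}$,
$$d(C_n(X),\Sigma)\le K\Big(\sqrt{\frac pn}+\frac mn\Big),\qquad D(C_n(X),C_n(X'))\le K\,\frac pn. \tag{1.1}$$
Here $X$ is any data set obtained by replacing $m\le\varepsilon_0n$ observations, and $X'$ is any other such data set differing from $X$ in one observation. The constant $K$ depends only on $\varepsilon_0$ and the standardized marginal distribution. At the normal model, the first bound is the minimax rate, and we prove that the order of the second is optimal too. Full efficiency is obtained if $p$ is replaced by $\max(p,3\log n)$.

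To our knowledge, no estimator was known to satisfy both parts of (1.1). The closest result is the covariance estimator of Brown, Hopkins and Smith (2023). It has stability of order $p/n$, up to logarithms, but it screens observations by their leverage and does not provide the first bound. Iverson et al. (2026) study the sensitivity of robust estimators of a normal mean, measured from a clean sample. Chakraborty, Luo and Barber (2026) study general trade-offs between stability and accuracy.

Section 2 defines the estimator and gives the main results. Section 3 treats the correlation matrix and Section 4 the efficient version. Section 5 contains the lower bound and two further consequences of (1.1), and Section 6 concludes. Proofs are collected in the Appendix.

## 2 Stable PCA based on the Covariance Matrix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $K$ denotes constants which may change from line to line but never depend on $n$, $p$ or $\Sigma$.

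### 2.1 Scales of projections

For a distribution $Q$ on the line, let $s(Q)>0$ solve
$$k_Q(s):=\iint\exp\Big\{-\frac{15(y-y')^2}{4s^2}\Big\}\,dQ(y)\,dQ(y')=\frac14. \tag{2.1}$$
This is an M-scale of pairwise differences, as in Croux, Rousseeuw and Hössjer (1994). It equals the standard deviation at normal distributions. For a distribution $G$ on $\mathbb R^p$, let $f_G(u)$ be the squared scale of $u^tx$ when $x\sim G$.

The model distribution $F$ is elliptical: for every $u\ne0$, the variable $u^t(x-\mu)/(u^t\Sigma u)^{1/2}$ has a fixed continuous distribution $F_0$. No moments are assumed. We normalize $\Sigma\in\mathrm{SPD}(p)$ by $s(F_0)=1$, so that $f_F(u)=u^t\Sigma u$. At the normal model $\Sigma$ is the covariance matrix.

Let $\mathcal H$ be the set of functions with $f(tu)=t^2f(u)$ that are bounded away from $0$ and $\infty$ on the unit sphere. Identifying a matrix with its quadratic form, extend $d$ to $\mathcal H$ by
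$$d(f,g)=\sup_{u\ne0}|\log f(u)-\log g(u)|.$$
Let $\|G-G'\|_H$ be the supremum of $|G(E)-G'(E)|$ over closed halfspaces $E$. Finally, $\mathcal N(F)$ is the set of all $G$ within total variation distance $\varepsilon_0$ of some $F'$ with $\|F'-F\|_H\le\kappa$. It contains the gross-error neighbourhood of radius $\varepsilon_0$, and the tolerance $\kappa$ makes room for empirical distributions.

**Lemma 1.** *Let $\varepsilon_0<1/2$. There are $\kappa>0$ and $K$, depending only on $F_0$ and $\varepsilon_0$, such that for all $G,G'\in\mathcal N(F)$ we have $f_G\in\mathcal H$ and*
$$d(f_G,f_{G'})\le K\|G-G'\|_H.$$

From now on $\kappa$ has this value.

### 2.2 A stable quadratic approximation

Under contamination $f_G$ need not be a quadratic form. The idea of Maronna, Stahel and Yohai (1992) is to approximate such a function by one, uniformly over directions. The smallest possible error is
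$$\tau=\tau(f)=\min_{B\in\mathrm{SPD}(p)}d(f,B).$$
We give up a constant factor in this error to gain stability.

First replace $f$ by the two envelopes
$$L(u)=\sup_B\,e^{-2d(f,B)}u^tBu,\qquad U(u)=\inf_B\,e^{2d(f,B)}u^tBu, \tag{2.2}$$
where $B$ ranges over $\mathrm{SPD}(p)$. If $\tau>0$, put $\beta=32e^{6\tau}/\tau$, and let $\Gamma(f)$ be the symmetric matrix $C$ that minimizes
$$Z(C)=\int_{\mathbb R^p}\Big[e^{\beta\{u^tCu-U(u)\}}+e^{\beta\{L(u)-u^tCu\}}\Big]e^{-U(u)^2/p}\,du. \tag{2.3}$$
If $\tau=0$, then $f$ is a quadratic form and $\Gamma(f)$ is its matrix.

**Theorem 1.** *For every $f\in\mathcal H$, the matrix $\Gamma(f)$ is uniquely defined and positive definite. Moreover:*

*(a) $\Gamma(f\circ A^t)=A\Gamma(f)A^t$ for every nonsingular $A$.*

*(b) $d(\Gamma(f),f)\le4\tau(f)$.*

*(c) If $\tau(f)\le T$, then for all $g\in\mathcal H$,*
$$D(\Gamma(f),\Gamma(g))\le K\,p\;d(f,g),$$
*where $K$ depends only on $T$.*

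The factor $p$ in (c) is the essential point. A standard way to choose a point of a convex set stably is to take its Steiner point (see Przesławski and Yost 1989). For symmetric matrices its Lipschitz constant is of order $p$ when sets are compared in Frobenius norm. Here the set of good approximations moves by $d(f,g)$ in spectral norm, so that argument gives only $p^{3/2}$.

Each ingredient of (2.3) has a purpose. The exponential penalty detects a large error in a single direction, although the directions near it have exponentially small measure. The envelopes, a regularization in the spirit of Lasry and Lions (1986), prevent the integrand from having sharp peaks. As a result, the curvature of $\log Z$ as a function of $\beta C$ is bounded below near its minimum, uniformly in $p$.

### 2.3 Error and influence

Define the scatter functional by
$$C(G)=\Gamma(f_G),$$
and set $C(G)=0$ if (2.1) does not define an element of $\mathcal H$. The functional is affine equivariant and involves neither $F_0$ nor $\varepsilon_0$. Its value at the empirical distribution of a data set $X$ is denoted by $C_n(X)$. Given a sample of size $n$ from $F$, call $X$ *admissible* if it is obtained by replacing $m(X)\le\varepsilon_0n$ of the observations. Both the positions and the new values may depend on the whole sample.

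**Theorem 2.** *Let $\varepsilon_0<1/2$. There is a constant $K$, depending only on $F_0$ and $\varepsilon_0$, with the following properties.*

*(a) For all $G,G'\in\mathcal N(F)$,*
$$d(C(G),\Sigma)\le K\|G-F\|_H,\qquad D(C(G),C(G'))\le Kp\,\|G-G'\|_H.$$

*(b) Let $q\ge p$ and $n\ge Kq$. With probability at least $1-e^{-q}$, simultaneously for all admissible $X$ and $X'$,*
$$d(C_n(X),\Sigma)\le K\Big\{\sqrt{\frac qn}+\frac{m(X)}n\Big\}, \tag{2.4}$$
$$D(C_n(X),C_n(X'))\le K\,\frac pn\,\#\{i:x_i\ne x_i'\}. \tag{2.5}$$

By (a), the maximum bias is at most $K\varepsilon$ for $\varepsilon\le\varepsilon_0$, and the functional does not break down below $1/2$. Moreover, if $G=(1-\varepsilon)F+\varepsilon H$ with $\varepsilon<\varepsilon_0$, then for every point mass $\Delta_x$,
$$\limsup_{t\downarrow0}\ t^{-1}D\big(C((1-t)G+t\Delta_x),\,C(G)\big)\le Kp.$$
The sensitivity therefore has, at every contaminated distribution, the smallest order that a regular estimator can have at the model itself.

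Let $(\lambda_j,v_j)$, $(\hat\lambda_j,\hat v_j)$ and $(\hat\lambda_j',\hat v_j')$ be the ordered eigenvalues and orthonormal eigenvectors of $\Sigma$, $C_n(X)$ and $C_n(X')$. Put $r=\sqrt{q/n}+m(X)/n$.

**Corollary 1.** *On the event of Theorem 2(b), for all admissible $X$ and all $j$,*
$$\Big|\log\frac{\hat\lambda_j}{\lambda_j}\Big|\le Kr,\qquad \sum_k\frac{(\hat\lambda_j-\lambda_k)^2}{\hat\lambda_j\lambda_k}(\hat v_j^tv_k)^2\le Kr^2.$$
*If an admissible $X'$ differs from $X$ in one observation, then*
$$\sum_j\log^2\frac{\hat\lambda_j}{\hat\lambda_j'}+\sum_{j,k}\frac{(\hat\lambda_j-\hat\lambda_k')^2}{\hat\lambda_j\hat\lambda_k'}(\hat v_j^t\hat v_k')^2\le K\,\frac{p^2}{n^2}.$$

The bounds are relative, so they protect the smallest eigenvalue as well as the largest. The weights correspond to the reciprocals of the factors $\lambda_j\lambda_k/(\lambda_j-\lambda_k)^2$ in the asymptotic variances of Croux and Haesbroeck (2000, Corollary 1).

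## 3 Stable PCA based on the Correlation Matrix

For $A\in\mathrm{SPD}(p)$, let $R_A=\mathrm{diag}(A)^{-1/2}A\,\mathrm{diag}(A)^{-1/2}$. The correlation matrix $P=R_\Sigma$ is estimated by $R_n=R_{C_n}$. An elementary lemma transfers the results of Section 2.

**Lemma 2.** *If $d(A,B)\le\delta$, then $|\log\{\lambda_j(R_B)/\lambda_j(R_A)\}|\le2\delta$ for all $j$, and $\|R_B-R_A\|\le(e^{2\delta}-1)\|R_A\|$.*

Together with Theorem 2, it gives the following.

**Corollary 2.** *On the event of Theorem 2(b), for all admissible $X$ and $X'$ differing in one observation,*
$$\max_j\Big|\log\frac{\lambda_j(R_n(X))}{\lambda_j(P)}\Big|+\frac{\|R_n(X)-P\|}{\|P\|}\le Kr,$$
$$\max_j\Big|\log\frac{\lambda_j(R_n(X'))}{\lambda_j(R_n(X))}\Big|+\frac{\|R_n(X')-R_n(X)\|}{\|R_n(X)\|}\le K\,\frac pn.$$

Bounds for eigenvectors with separated eigenvalues follow from the Davis–Kahan theorem. The constants do not depend on the conditioning of $P$.

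## 4 Finite-sample Efficiency

To gain efficiency, we move $C_n$ towards the sample covariance matrix in a stable way. Fix $q\ge p$ and a constant $c$, and let $f$ be the squared scale function of the data. Measure the size of a difference of observations by $o(z)=\sup_u(u^tz)^2/f(u)$, in the manner of Stahel (1981) and Donoho (1982), and put
$$S_n=\frac1{2n(n-1)}\sum_{i\ne j}\min\Big\{1,\frac{cq}{o(x_i-x_j)}\Big\}(x_i-x_j)(x_i-x_j)^t.$$
When all weights equal one, this is the sample covariance matrix with divisor $n-1$.

Let $\varphi$ be the truncation to $[1-t,1+t]$, where $t=\min\{1/2,\,c\sqrt{q/n}\}$. Applying $\varphi$ to the eigenvalues of a symmetric matrix, define the affine equivariant estimator
$$C_n^*=C_n^{1/2}\,\varphi\big(C_n^{-1/2}S_nC_n^{-1/2}\big)\,C_n^{1/2},$$
with $C_n^*=0$ if $C_n=0$.

**Theorem 3.** *There is an absolute constant $c$ for which the following holds. Under the assumptions of Theorem 2(b), with a possibly larger $K$, the estimator $C_n^*$ satisfies (2.4), and it satisfies (2.5) with $p$ replaced by $q$. If $F$ is normal, then at the uncontaminated sample $C_n^*$ equals the sample covariance matrix with probability at least $1-n^2e^{-q}$.*

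Take $q=\max(p,3\log n)$. At the normal model, all eigenvalues, eigenvectors and correlations then coincide with the classical ones with probability at least $1-1/n$. They have the same limiting distributions, so their asymptotic efficiencies equal one. When $p\ge3\log n$, this costs only a constant factor in error and influence.

## 5 The Empirical Influence of an Observation

The order $p/n$ in (2.5) cannot be improved. This remains true if equivariance is dropped, only clean samples are considered, and the change is measured in spectral norm. Let $X^{(i)}$ be the sample $X$ with its $i$th observation replaced by an independent copy.

**Theorem 4.** *Let $n\ge p$, and let $T_n$ be any estimator with values in the symmetric matrices. Suppose that for all $\Sigma$ with $\|\Sigma-I\|\le1/2$ and all $i$, a sample $X$ from $N(0,\Sigma)$ satisfies*
$$\Pr\{\|T_n(X)-\Sigma\|>0.01\}\le0.01,\qquad \Pr\{\|T_n(X)-T_n(X^{(i)})\|>s\}\le\Big(\frac p{50n}\Big)^2.$$
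*Then $s\ge p/(50n)$.*

By Theorem 2, with $q$ a small multiple of $n$, the estimator $C_n$ meets these hypotheses with $s=Kp/n$ once $n/p$ is large. The proof of Theorem 4 adapts the score identity used for lower bounds in private estimation; see Kamath, Mouzakis and Singhal (2022).

An error bound such as (2.4) would allow an estimator to fluctuate by an amount of order $\varepsilon$, however large the sample. The influence bound excludes this.

**Corollary 3.** *Let the observations be independent with distribution $(1-\varepsilon)F+\varepsilon H$, where $\varepsilon<1/2$ and $H$ is arbitrary. There is a constant $K$, depending only on $F_0$ and $\varepsilon$, such that for $n\ge Kp$ the matrix $\Sigma^{-1/2}C_n\Sigma^{-1/2}$ agrees, with probability at least $1-2e^{-n/K}$, with a random matrix $\tilde C$ satisfying*
$$\sum_{j,k}\mathrm{Var}(\tilde C_{jk})\le Kp^2/n.$$

For the sample covariance matrix of a clean normal sample, the corresponding sum is $p(p+1)/(n-1)$.

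The influence bound also yields a private estimator. A randomized estimator is $(\alpha,\delta)$-differentially private if $\Pr_X(E)\le e^\alpha\Pr_{X'}(E)+\delta$ for every set $E$ of outputs and all data sets $X,X'$ differing in one observation.

**Corollary 4.** *Let $\varepsilon<1/2$, $0<\alpha\le1$ and $\ell=\log(1/\delta)\ge1$. There is a constant $K$, depending only on $\varepsilon$, such that for $n\ge K(p^{3/2}\sqrt\ell+p\ell)/\alpha$ there is an $(\alpha,\delta)$-differentially private estimator $\hat C$ with the following property. If $m\le\varepsilon n$ observations of a sample from any $N(\mu,\Sigma)$ are replaced, then with probability at least $0.99-\delta$,*
$$d(\hat C,\Sigma)\le K\Big(\sqrt{\frac pn}+\frac mn+\frac{p^{3/2}\sqrt\ell}{\alpha n}\Big).$$

Brown, Hopkins and Smith (2023) reach sample sizes of order $p^{3/2}$ without contamination. The robust private estimators of Alabi et al. (2023) and Hopkins et al. (2023) run in polynomial time and control the Frobenius error, but use at least of order $p^2$ observations.

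## 6 Conclusion

Robust PCA need not trade a small error under contamination against a small influence of single observations. At the normal model, one affine equivariant scatter estimator attains the optimal order of both, at all samples whose fraction of outliers is bounded away from one half. Full efficiency can be added, at a logarithmic cost when $p<3\log n$. Discontinuity is thus not a necessary price of robustness.

The results have limits. Although (2.3) is convex, we have no efficient way to evaluate it, and the constants have not been optimized. The lower bound concerns the scatter matrix as a whole, not a single eigenvalue estimated by a separate method. Finally, we prove Lipschitz continuity rather than differentiability, and do not claim asymptotic normality under contamination.

## 7 Appendix

On a set of matrices where $d(\cdot,I)$ is bounded, $D$ is equivalent to the Frobenius distance and $d$ to the spectral distance, with constants free of $p$. This is used without further mention.

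**Proof of Lemma 1:** Put $\eta=1/2-\varepsilon_0$ and $\kappa=\eta/32$. Choose $0<a<b$ such that $F_0$ gives mass at most $\eta/16$ to each interval of length $2a$ and to the complement of $[-b/2,b/2]$.

Fix $u\neq 0$, and let $Q$ and $Q'$ be the distributions of $u^t(x-\mu)/(u^t\Sigma u)^{1/2}$ under $G$ and under the associated $F'$. Then $Q'$ gives mass at most $\eta/8$ to each of the sets above. Also $Q=Q_1+Q_2$, where $Q_1\le Q'$ and $Q_2$ has mass at most $\varepsilon_0$. For independent $y,y'\sim Q$, it follows that
$$\Pr(|y-y'|\le a)\le\varepsilon_0^2+\frac\eta4\le\frac14-\frac\eta4,\qquad \Pr(|y-y'|\le b)\ge\Big(1-\varepsilon_0-\frac\eta8\Big)^2\ge\frac14+\frac\eta2.$$
Hence
$$\Big(\frac14+\frac\eta2\Big)e^{-15b^2/4s^2}\le k_Q(s)\le\frac14-\frac\eta4+e^{-15a^2/4s^2}.$$
So (2.1) has a unique root, in an interval $[s_0,s_1]\subset(0,\infty)$ determined by $a$, $b$ and $\eta$.

Since $\Pr(a<|y-y'|\le b)\ge\eta/2$, the derivative of $k_Q$ is at least $1/K$ on $[s_0,s_1]$. The kernel in (2.1) has total variation $2$ in each argument, so replacing $G$ by $G'$ changes $k_Q(s)$ by at most $4\|G-G'\|_H$. The root therefore changes by at most $K\|G-G'\|_H$, uniformly in $u$. $\square$

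The curvature bound needed for Theorem 1 comes from the next lemma, an inequality of Cramér–Rao type.

**Lemma 3.** *Let $u\in\mathbb R^p$ have density $\pi\propto e^{-V}$, where $V=V_2+V_4$ and $V_j$ is continuous and homogeneous of degree $j$. Suppose that $|V_2(u)|\le M|u|^2$, that $|u|^4/M\le pV_4(u)\le M|u|^4$, and that for all $u,z$,*
$$V(u+z)+V(u-z)-2V(u)\le M|z|^2\{1+(|u|^2+|z|^2)/p\}. \tag{7.1}$$
*Then, with $K$ depending only on $M$, we have $E|u|^8\le Kp^4$ and*
$$\mathrm{Var}(u^tBu)\ge\|B\|_F^2/K\quad\text{for every symmetric }B.$$

**Proof of Lemma 3:** Given the direction of $u$, the radius $\rho=|u|$ has density proportional to $\rho^{p-1}\exp(-a\rho^2-b\rho^4/p)$, with $|a|\le M$ and $b\ge1/M$. For this conditional distribution, integration by parts gives
$$E\{\rho^j(2a\rho^2+4b\rho^4/p)\}=(p+j)E\rho^j.$$
As $2|a|\rho^2\le2b\rho^4/p+a^2p/(2b)$, we get $E\rho^{j+4}\le Kp^2E\rho^j$ for $j=0,2,4$. Thus $E\rho^8\le Kp^4$ and $E\rho^4\le(E\rho^2E\rho^6)^{1/2}\le KpE\rho^2$. Averaging over directions yields
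$$E|u|^8\le Kp^4,\qquad E(|u|^2|Bu|^2)\le Kp\,E|Bu|^2. \tag{7.2}$$

Let $\xi(u)=Bu+v$, with $B$ symmetric. For small $t$, consider the densities $\pi_t(u)=\det(I+tB)\,\pi(u+t\xi(u))$. By (7.1) and $e^{-x}\ge1-x$,
$$\int\sqrt{\pi_t\pi_{-t}}=\det(I-t^2B^2)^{1/2}\,E\,e^{-\{V(u+t\xi)+V(u-t\xi)-2V(u)\}/2}\ge1-\frac{t^2}2J+o(t^2),$$
where $J=\|B\|_F^2+M\,E\{|\xi|^2(1+|u|^2/p)\}$.

For a polynomial $\psi$ with $E\psi=0$, a change of variables gives $\int\psi(\pi_t-\pi_{-t})=-2tE(\xi^t\nabla\psi)+o(t)$. By the Cauchy–Schwarz inequality, the square of this integral is at most
$$\int\psi^2(\sqrt{\pi_t}+\sqrt{\pi_{-t}})^2\int(\sqrt{\pi_t}-\sqrt{\pi_{-t}})^2\le\{4E\psi^2+o(1)\}\{t^2J+o(t^2)\}.$$
Letting $t\to0$, we obtain for every polynomial $\psi$
$$\{E(\xi^t\nabla\psi)\}^2\le J\,\mathrm{Var}(\psi). \tag{7.3}$$

First take $\xi=v$ and $\psi=v^tu$, with $|v|=1$. By (7.2), $J\le K$, so $E(v^tu)^2\ge1/K$. Consequently $E|Bu|^2\ge\|B\|_F^2/K$ for every symmetric $B$.

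Next take $\xi=Bu$ and $\psi=u^tBu$. Then $\xi^t\nabla\psi=2|Bu|^2$, and $J\le KE|Bu|^2$ by (7.2) and the preceding bound. Thus (7.3) gives $\mathrm{Var}(u^tBu)\ge E|Bu|^2/K$, which proves the lemma. $\square$

**Proof of Theorem 1:** *Step 1: the envelopes.* The minimum defining $\tau$ is attained, by compactness. Under a linear change of variables, $\tau$ is invariant, $L$ and $U$ transform like $f$, and (2.3) is multiplied by a constant. So (a) follows from uniqueness of the minimizer, and we may choose coordinates in which $d(f,I)=\tau$. Until Step 4 assume $\tau>0$, which forces $p\ge2$.

Write $d_B=d(f,B)\ge\tau$. Then
$$e^{d_B-\tau}|u|^2\le e^{2d_B}u^tBu\le e^{3d_B+\tau}|u|^2,$$
while $B=I$ gives the value $e^{2\tau}|u|^2$. Hence only matrices with $d_B\le3\tau$ matter in the definition of $U$. The same reasoning applies to $L$. Therefore
$$e^{-2\tau}|u|^2\le L(u)\le|u|^2\le U(u)\le e^{2\tau}|u|^2, \tag{7.4}$$
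and $U$ is an infimum, and $L$ a supremum, of forms $u^tAu$ with $d(A,I)\le10\tau$. In particular both are continuous.

The function $Z$ is finite and strictly convex. It tends to infinity along every ray, because a nonzero quadratic form is nonzero almost everywhere and occurs in (2.3) with both signs. So the minimizer $C=\Gamma(f)$ exists and is unique.

*Step 2: proof of (b).* Let $Z_0=\int e^{-|y|^4/p}dy$. By (7.4), $Z(C)\le Z(I)\le2Z_0$. Put
$$\gamma=\max\{\lambda_{\max}(C)-e^{2\tau},\ e^{-2\tau}-\lambda_{\min}(C)\},\qquad w=e^{2\tau}-e^{-2\tau},\qquad\gamma_0=e^{-2\tau}-e^{-3\tau},$$
and suppose that $\gamma\ge\gamma_0$.

One of the matrices $C-e^{2\tau}I$ and $e^{-2\tau}I-C$, say $N$, has largest eigenvalue $\gamma$ and smallest eigenvalue at least $-\gamma-w$. By (7.4),
$$Z(C)\ge\int\exp(\beta u^tNu-e^{4\tau}|u|^4/p)\,du.$$
Define $\omega>0$ by $\omega^{-2}=4+2w/\gamma$. A unit vector $\theta$ within distance $\omega$ of a fixed leading unit eigenvector of $N$ satisfies $\theta^tN\theta\ge\gamma-(2\gamma+w)\omega^2=\gamma/2$. These vectors form a fraction at least $(\omega/3)^p$ of the sphere, since the sphere has an $\omega$-net of at most $(3/\omega)^p$ points.

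Under the density $e^{-|y|^4/p}/Z_0$, the variable $\zeta=|y|^4/p$ is Gamma distributed with shape $p/4$. By Hölder's inequality,
$$E|y|^2=\sqrt p\,E\zeta^{1/2}\ge\sqrt p\,\frac{(E\zeta)^{3/2}}{(E\zeta^2)^{1/2}}=\frac p2\sqrt{\frac p{p+4}}\ge\frac p4.$$
Substituting $u=e^{-\tau}y$ and using Jensen's inequality, we find
$$2Z_0\ge Z(C)\ge Z_0\,e^{-p\tau}(\omega/3)^p\exp(p\beta\gamma e^{-2\tau}/8).$$
Thus $\beta\gamma e^{-2\tau}/8\le\tau+\log(6/\omega)$.

Since $w/\gamma_0\le4e^{4\tau}$, we have $\omega^{-2}\le12e^{4\tau}$, so the right side is at most $3\tau+\log(6\sqrt{12})<3\tau+4$. The left side is at least
$$\beta\gamma_0e^{-2\tau}/8=4e^\tau(e^\tau-1)/\tau\ge4+4\tau.$$
This contradiction shows that $\gamma<\gamma_0$. Hence $e^{-3\tau}I\le C\le e^{3\tau}I$, which gives positive definiteness and (b).

*Step 3: a local form of (c).* Assume $\tau\le T+1$, and let constants depend only on $T$. Take $f'$ with $\delta=d(f,f')\le\tau/2$, and mark its associated quantities with primes. Directly from the definitions,
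$$|\tau'-\tau|\le\delta,\qquad d(L,L')\le2\delta,\qquad d(U,U')\le2\delta,\qquad|\beta'-\beta|\le K\delta/\tau^2.$$
A best approximation to $f'$ is within distance $\tau'+\delta+\tau\le3\tau$ of $I$. By Step 1, all four envelopes are therefore extrema of forms $u^tAu$ with $d(A,I)\le18\tau$, and hence $\|A-I\|\le K\tau$.

Put
$$W(u,1)=\beta\{U(u)-|u|^2\}+U(u)^2/p,\qquad W(u,-1)=\beta\{|u|^2-L(u)\}+U(u)^2/p.$$
Define $W'$ likewise, and let $W_s=(1-s)W+sW'$ for $0\le s\le1$. The bounds above give
$$|W'-W|\le K(\delta/\tau)(|u|^2+|u|^4/p). \tag{7.5}$$
Let $\Theta_s$ be the symmetric matrix minimizing
$$\sum_{\sigma=\pm1}\int\exp\{\sigma u^t\Theta u-W_s(u,\sigma)\}\,du.$$
It exists and is unique as in Step 1, and it is continuously differentiable in $s$ by the implicit function theorem. Comparison with (2.3) shows that
$$\Gamma(f)=I+\Theta_0/\beta,\qquad\Gamma(f')=I+\Theta_1/\beta'.$$
By Step 2, $\|\Theta_0\|\le K$.

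Give $(u,\sigma)$ the density proportional to the last integrand at $\Theta_s$. We claim that, as long as $\|\Theta_s-\Theta_0\|\le1$, the conditional distribution of $u$ given $\sigma$ satisfies the hypotheses of Lemma 3 with $M\le K$. The homogeneity and size conditions are clear. For (7.1), note that $W(\cdot,\sigma)$ is an infimum of functions
$$u^tNu+(u^tAu)^2/p,\qquad\|N\|\le K,\quad 0\le A\le KI.$$
The second difference of such a function is at most
$$2z^tNz+\{12(u^tAu)(z^tAz)+2(z^tAz)^2\}/p.$$
The same holds for $W'$. Inequality (7.1) is preserved by infima and by convex combinations, and the term $-\sigma u^t\Theta_su$ adds at most $K|z|^2$. This proves the claim.

The first order condition for $\Theta_s$ is $E(\sigma uu^t)=0$. Differentiate it in $s$ and take the inner product with the derivative $\dot\Theta_s$. This gives
$$\mathrm{Var}(\sigma u^t\dot\Theta_su)=\mathrm{Cov}(\sigma u^t\dot\Theta_su,\ W'-W),$$
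so the variance on the left is at most $E(W'-W)^2$. It is also at least the mean conditional variance given $\sigma$. By both parts of Lemma 3 and (7.5),
$$\|\dot\Theta_s\|_F\le K\{E(W'-W)^2\}^{1/2}\le Kp\,\delta/\tau.$$

If $\delta$ is so small that the last bound is less than one, then $\|\Theta_s-\Theta_0\|$ cannot reach one, and the bound holds on all of $[0,1]$. Since $1/\beta'\le K\tau$ and $|1/\beta'-1/\beta|\le K\delta$,
$$\|\Gamma(f')-\Gamma(f)\|_F\le\frac{\|\Theta_1-\Theta_0\|_F}{\beta'}+\|\Theta_0\|_F\Big|\frac1{\beta'}-\frac1\beta\Big|\le Kp\,\delta.$$
Thus $D(\Gamma(f),\Gamma(f'))\le Kp\,d(f,f')$ for all $f'$ sufficiently close to $f$.

*Step 4: proof of (c).* By (b) and $\tau(g)\le\tau(f)+d(f,g)$,
$$D(\Gamma(f),\Gamma(g))\le\sqrt p\,\{8\tau(f)+5d(f,g)\}.$$
This gives the local bound of Step 3 when $\tau(f)=0$, and it proves (c) when $d(f,g)\ge1$.

If $d(f,g)<1$, consider $f_s=f^{1-s}g^s$. Then $\tau(f_s)\le T+1$ and $d(f_s,f_{s'})=|s-s'|\,d(f,g)$. The map $s\mapsto\Gamma(f_s)$ has pointwise Lipschitz constant at most $Kp\,d(f,g)$ at every point of $[0,1]$. It is therefore Lipschitz with that constant. $\square$

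**Proof of Theorem 2:** Since $F\in\mathcal N(F)$, Lemma 1 gives
$$\tau(f_G)\le d(f_G,\Sigma)\le K\|G-F\|_H\le K.$$
By Theorem 1(b), $d(C(G),\Sigma)\le5d(f_G,\Sigma)$. The second bound in (a) follows from Theorem 1(c) and Lemma 1.

Halfspaces have Vapnik–Chervonenkis dimension $p+1$, so the clean empirical distribution $F_n$ satisfies $E\|F_n-F\|_H\le K\sqrt{p/n}$ (Vershynin 2018, Theorem 8.3.23). By the bounded differences inequality, $\|F_n-F\|_H\le K\sqrt{q/n}$ with probability at least $1-e^{-q}$. This is at most $\kappa$ when $n/q$ is large enough. The empirical distribution of an admissible $X$ is within total variation distance $m(X)/n$ of $F_n$, so it then lies in $\mathcal N(F)$. Part (b) follows from (a). $\square$

**Proof of Corollary 1:** Let $A$ and $B$ have eigenpairs $(a_k,y_k)$ and $(b_j,z_j)$, and let $l_i=\log\lambda_i(A^{-1}B)$. The Courant–Fischer theorem gives $|\log(b_j/a_j)|\le d(A,B)$. The Hoffman–Wielandt inequality and Bhatia (2007, Theorem 6.1.4) give
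$$\sum_j\log^2(b_j/a_j)\le\|\log B-\log A\|_F^2\le D(A,B)^2.$$

For $N=A^{-1/2}B^{1/2}$, the matrix $N-(N^{-1})^t$ has singular values $2|\sinh(l_i/2)|$, and
$$y_k^t\{N-(N^{-1})^t\}z_j=\frac{b_j-a_k}{\sqrt{a_kb_j}}\,y_k^tz_j.$$
The sum of the squares over $k$ is at most the squared spectral norm, and the sum over $j$ and $k$ is the squared Frobenius norm. Now apply (2.4) and (2.5), under which the $l_i$ are bounded. $\square$

**Proof of Lemma 2:** After rescaling the variables, $A=R_A$. Then $R_B=NBN$, where $N$ is diagonal with entries in $[e^{-\delta/2},e^{\delta/2}]$. Its eigenvalues are those of $B^{1/2}N^2B^{1/2}$, which lies between $e^{-2\delta}A$ and $e^{2\delta}A$. Furthermore,
$$\|NBN-A\|\le\|N-I\|(\|N\|+1)\|B\|+\|B-A\|\le(e^\delta-1)(e^\delta+1)\|A\|.\qquad\square$$

**Proof of Theorem 3:** Take $\Sigma=I$ and work on the event in the proof of Theorem 2(b). Since $d(C_n^*,C_n)\le2t$, inequality (2.4) carries over.

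Let $X$ and $X'$ be admissible and differ in $h$ positions. As $o(z)\ge|z|^2/K$, each weighted term of $S_n$ has Frobenius norm at most $Kq$. At most $2h(n-1)$ terms involve a changed observation. By Lemma 1, the logarithms of the other weights change by at most $Kh/n$. Hence
$$\|S_n(X)-S_n(X')\|_F\le Kqh/n.$$

For symmetric matrices $Y,Y'$ with eigenpairs $(a_i,y_i)$ and $(b_j,z_j)$,
$$\|\varphi(Y)-\varphi(Y')\|_F^2=\sum_{i,j}\{\varphi(a_i)-\varphi(b_j)\}^2(y_i^tz_j)^2\le\|Y-Y'\|_F^2. \tag{7.6}$$
So changing $S_n$, with $C_n$ held fixed, moves $C_n^*$ by at most $Kqh/n$ in Frobenius norm.

Now hold $S_n$ fixed and change $C_n$. Use coordinates in which $C_n(X)=I$, which alters norms only by a bounded factor. Write $Y=S_n$ and $C_n(X')=N^2$ with $N$ positive definite, and put $Y'=N^{-1}YN^{-1}$, $E_1=N-I$ and $E_2=N^{-1}-I$. By Theorem 2, $\|N\|\le K$ and $\|E_1\|_F+\|E_2\|_F\le Kph/n$. From $NY'=YN^{-1}$ we get $Y-Y'=E_1Y'-YE_2$, and therefore
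$$|a_i-b_j|\,|y_i^tz_j|\le(a_i+b_j)\big(|y_i^tE_1z_j|+|y_i^tE_2z_j|\big).$$

For $a,b\ge0$ we have $(a+b)|\varphi(a)-\varphi(b)|\le4|a-b|$. This is clear if $a+b\le4$ or $\min(a,b)\ge3/2$. Otherwise $|a-b|\ge(a+b)/4$, while $|\varphi(a)-\varphi(b)|\le1$. The equality in (7.6) now gives
$$\|\varphi(Y)-\varphi(Y')\|_F\le4(\|E_1\|_F+\|E_2\|_F).$$
Since $\|\varphi(Y')\|\le3/2$, it follows that $\|N\varphi(Y')N-\varphi(Y)\|_F\le Kph/n$. This proves the influence bound.

Finally let $F$ be normal and take $\varepsilon_0=1/4$, so that all constants are absolute. With probability at least $1-2e^{-q}$, the sample covariance matrix is within $K\sqrt{q/n}$ of $I$ in spectral norm (Vershynin 2018, Theorem 4.6.1). Also $\Pr(\chi_p^2>5q)\le e^{-q}$, so each pair satisfies $|x_i-x_j|^2\le10q$ except with probability at most $e^{-q}$. These events and the event of Theorem 2(b) hold together with probability at least $1-n^2e^{-q}$. On their intersection, if $c$ is a large enough constant and $n\ge4c^2q$, all weights equal one and $\varphi$ truncates no eigenvalue. $\square$

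**Proof of Theorem 4:** Replace $T_n$ by $I+(T_n-I)/\max(1,\|T_n-I\|)$. This retraction is 2-Lipschitz in spectral norm. The new estimator is bounded, so $g(\Sigma)=E_\Sigma T_n$ is smooth, and
$$\|g(\Sigma)-\Sigma\|\le0.025,\qquad\{E\|T_n(X)-T_n(X^{(i)})\|^2\}^{1/2}\le2s+\frac{2p}{50n}.$$

Give the symmetric matrices the trace inner product, and let $\|\cdot\|_*$ be the trace norm. The score of one observation is $\psi(x)=\frac12\Sigma^{-1}(xx^t-\Sigma)\Sigma^{-1}$. It has mean zero, and $\|\psi(x)\|_*\le x^t\Sigma^{-1}x+p$, so $E\|\psi(x)\|_*^2\le9p^2$. Hence
$$\mathrm{div}\,g(\Sigma)=\sum_iE\langle T_n(X)-T_n(X^{(i)}),\psi(x_i)\rangle\le6np\Big(s+\frac p{50n}\Big). \tag{7.7}$$

Now let $A=\Sigma-I$ be random, with density $\pi\propto\det(I/4-A^2)^p$ on $\{\|A\|<1/2\}$. This density vanishes on the boundary, and $\nabla\log\pi=-2pA(I/4-A^2)^{-1}$. Integration by parts gives $-E\langle A,\nabla\log\pi\rangle=p(p+1)/2$. It follows that $E\,\mathrm{tr}(I/4-A^2)^{-1}=5p+1$, and so $E\|\nabla\log\pi\|_*\le6p^2$. A second integration by parts yields
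$$E\,\mathrm{div}\,g=\frac{p(p+1)}2-E\langle g(\Sigma)-\Sigma,\nabla\log\pi\rangle\ge\frac{p^2}2-0.15\,p^2\ge\frac{p^2}4.$$
Comparison with (7.7) gives $s\ge(1/24-1/50)\,p/n\ge p/(50n)$. $\square$

**Proof of Corollary 3:** Take $\Sigma=I$ and choose $\varepsilon<\varepsilon_1<\varepsilon_0<1/2$. Let $\nu(X)$ be the least number of replacements that bring the empirical distribution of $X$ within halfspace distance $\kappa$ of $F$. Let $\chi(X)$ equal $1$ for $\nu\le\varepsilon_1n$ and $0$ for $\nu\ge\varepsilon_0n-1$, and be linear in $\nu$ in between. Put $\tilde C=I+\chi(C_n-I)$.

Suppose that $X$ and $X'$ differ in one observation. Either $\chi$ vanishes at both, or both empirical distributions lie in $\mathcal N(F)$. In the latter case, Theorem 2(a) gives
$$\|\tilde C(X)-\tilde C(X')\|_F\le Kp/n+K\sqrt p/n.$$
The Efron–Stein inequality, summed over the entries, gives the variance bound.

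The sample can be generated by replacing a binomial$(n,\varepsilon)$ number of observations in a sample from $F$. Hoeffding's inequality and the bound on $\|F_n-F\|_H$ above show that $\Pr(\chi<1)\le2e^{-n/K}$. $\square$

**Proof of Corollary 4:** We combine the test of Dwork and Lei (2009) with the Gaussian sampling mechanism of Alabi et al. (2023). Choose $\varepsilon_0\in(\varepsilon,1/2)$. Let $\nu(X)$ now be the least number of replacements that bring the empirical distribution within halfspace distance $\kappa$ of some nonsingular normal distribution.

Add Laplace noise of scale $2/\alpha$ to $\nu(X)$, and stop without an estimate if the result exceeds $(\varepsilon+\varepsilon_0)n/2$. Otherwise draw $M$ independent vectors from $N(0,C_n(X))$ and release their empirical second moment matrix. Here $M=\lfloor c_0\alpha^2/(\ell\Delta^2)\rfloor$, where $\Delta=Kp/n$ is the influence bound from Theorem 2(a) and $c_0$ is a small absolute constant.

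Let $X$ and $X'$ differ in one observation. If $\nu\ge\varepsilon_0n-1$ at both, each leads to a stop with probability at least $1-\delta$, and the privacy inequality holds. Otherwise both empirical distributions lie in one set $\mathcal N(F)$ with $F$ normal, so $D(C_n(X),C_n(X'))\le\Delta$.

In that case let $1+a_j$ be the eigenvalues of $C_n(X')^{-1}C_n(X)$, so that $\sum a_j^2\le4\Delta^2$. Under $X$, the log likelihood ratio of the $M$ draws is distributed as
$$\frac12\sum_{i=1}^M\sum_{j=1}^p\{a_jz_{ij}^2-\log(1+a_j)\},$$
with independent standard normal $z_{ij}$. By Bernstein's inequality, with probability at least $1-\delta$ this is at most an absolute constant times $M\Delta^2+\Delta\sqrt{M\ell}+\Delta\ell$. By the choice of $c_0$ and the condition on $n$, that bound is at most $\alpha/2$. The test is $(\alpha/2,0)$-private, so the whole procedure is $(\alpha,\delta)$-private.

For accuracy, use the event in the proof of Theorem 2(b) with $q=p+5$. On it $\nu(X)\le\varepsilon n$, so the procedure stops with probability at most $\delta$. The final sampling adds an error of at most $K\sqrt{q/M}\le Kp^{3/2}\sqrt\ell/(\alpha n)$, except with probability $2e^{-q}$. Since $3e^{-q}<0.01$, the result follows. $\square$
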